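# General Position at Every Horizon for Linear MPC with Generic Plant, Weights and Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Degeneracy is the main complication in combinatorial methods for explicit model predictive control (MPC). It can be removed from a multi-parametric quadratic program (mpQP) by perturbing each constraint separately. Time-invariant MPC does not allow this, since one finite list of data generates all constraints at all horizons. This paper proves that perturbing these data is nevertheless enough. For arbitrary fixed constraint normals and almost every plant, positive definite weights and vector of bounds, the mpQP is in general position at all horizons simultaneously. The terminal weight may be the state weight, a free parameter or the Riccati solution. Linear independence and strict complementarity then hold inside every critical region, and the active sets of adjacent regions differ by adding, dropping or exchanging one constraint. The same holds for almost every plant and weights under a fixed input box, and under fixed state and input boxes if the set-point is also generic. In contrast, the facet-to-facet property fails on an open set of MPC problems. Genericity of the plant cannot be omitted: for one controllable second-order plant, exponentially many regions overlap for an open set of weights and bounds.**

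## I. INTRODUCTION

The explicit solution of a linear MPC problem is obtained from an mpQP whose parameter is the initial state [1]. It is affine on each of finitely many polyhedral critical regions. Geometric methods construct the regions by crossing facets [2], and some rely on a facet-to-facet property which can fail [3]. Combinatorial methods enumerate active sets, either in a tree [4] or by moving between neighbouring sets [5]–[7].

Ahmadi-Moshkenani, Johansen and Olaru [6] describe what can happen when adjacent regions differ in more than one constraint. In the mild case, one constraint is exchanged for another and the linear independence constraint qualification (LICQ) fails on the common facet. In the other cases strict complementary slackness (SCS) fails, and the two active sets may even be disjoint. Their algorithm then examines the independent subsets of all constraints involved, which can be exponentially many. The fuel cell controller in [6] shows only the mild case, and the test problems for the other cases are derived from the constructed mpQP in [3]. This raises the question whether the difficult cases belong to the structure of MPC or arise only from special data.

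For an unstructured mpQP the answer is classical. Almost every perturbation of the right-hand side gives a problem in general position; see [9], [10] for general results of this type. Columbano, Fukuda and Jones [8] give an output-sensitive algorithm under a general position assumption. They note that no efficient test for the assumption is known, and they enforce it by perturbing every row symbolically. Genericity of constraint qualifications has also been proved for other structured classes [11], [12], and the stagewise structure of MPC active sets is studied in [13].

These results do not answer the question for time-invariant MPC. The number of constraints grows with the horizon while the number of data stays fixed, so the usual transversality argument lacks the perturbations it needs. Moreover, repeating the same data at every stage produces real coincidences. Example 2 below has a degeneracy which survives all small changes of the weights and bounds.

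This paper shows that almost every choice of plant, weights and bounds gives general position at every horizon. To my knowledge, this has not been proved before. For such problems, the mild case of [6] is the only degeneracy between adjacent regions, and the subset enumeration is never needed. The facet-to-facet property has no comparable justification, since it fails on an open set of data (Example 1).

The proof turns a persistent degeneracy into an analytic identity and follows that identity along the plants $(tA,tB)$ as $t\to0$. In the limit the controller looks one step ahead, and a shift of the set-point violates the identity. The main step is to show that this limit creates no additional linear dependence. Two standard tools are used: the subspace recursion of geometric control [14], and the attraction of subspaces by matrices with widely separated singular values, familiar from [15].

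Section II defines general position and derives its consequences. Section III proves the genericity theorems, with one lemma deferred to the Appendix. Section IV gives the examples, and Section V concludes.

## II. MULTI-PARAMETRIC QUADRATIC PROGRAMS IN GENERAL POSITION

Fix the numbers $n,m\ge1$ of states and inputs and a matrix $E=[C\ \ D]\in\mathbb R^{p\times(n+m)}$. Superscripts select rows or components. For a horizon $N\geq1$, consider

$$
\begin{aligned}
\min\quad&\tfrac12x_N^TPx_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right)\\
\text{s.t.}\quad&x_{k+1}=Ax_k+Bu_k,\qquad x_0=x,\\
&C^ix_k+D^iu_k\le w^i,\qquad (k,i)\in\mathcal Q .
\end{aligned}\tag{1}
$$

Here $\mathcal Q$ is any subset of $\{0,\dots,N\}\times\{1,\dots,p\}$, where $(N,i)$ is allowed only if $D^i=0$. This covers input, state, mixed and terminal constraints with fixed normals. Let $q=|\mathcal Q|$.

**Assumption 1.** The weights $Q,R$ are positive definite, and one of the following rules is fixed:

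- (T1) $P=Q$.
- (T2) $P$ is an independent positive definite parameter.
- (T3) $(A,B)$ is stabilizable and $P$ is the stabilizing solution of the algebraic Riccati equation.

Write $\theta=(A,B,Q,R)$, with $P$ appended under (T2), and let $\Theta$ be the set of these data. It is open and connected, since the stabilizable pairs form an open set which is star-shaped about zero. The matrix $P$ is real analytic on $\Theta$. Under (T3) this follows from the implicit function theorem, because the linearized Riccati equation is a Lyapunov equation for a stable matrix.

Let $z$ be the deviation of the input sequence from its unconstrained optimum. Then (1) becomes [1]

$$
\min_z\ \tfrac12z^THz\quad\text{s.t.}\quad Gz\le W+Sx, \tag{2}
$$

where $H\succ0$, the matrices $H,G,S$ are analytic in $\theta$, and $W=W(w)$ has entries $W^{(k,i)}=w^i$. With $M=GH^{-1}G^T$, the optimality conditions are $z=-H^{-1}G^T\lambda$ and

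$$
s=W+Sx+M\lambda,\qquad s\ge0,\quad\lambda\ge0,\quad\lambda^Ts=0. \tag{3}
$$

LICQ and SCS hold at $x$ if the active rows of $G$ are independent and their multipliers are positive.

**Definition 1.** A set $\mathcal A\subseteq\mathcal Q$ is *optimal* if, for some $x$, (3) has a solution with $s^{\mathcal A}=0$ and $\lambda$ supported in $\mathcal A$. It is a *basis* if $G^{\mathcal A}$ has full row rank. For a basis, these equations determine $\lambda$ and $s$ as affine functions of $x$. Put $\varphi^{\mathcal A}_i=\lambda^i$ for $i\in\mathcal A$ and $\varphi^{\mathcal A}_i=s^i$ otherwise. The *critical region* of an optimal basis is

$$
CR_{\mathcal A}=\{x:\varphi_i^{\mathcal A}(x)\ge0\ \text{ for all }i\in\mathcal Q\}.
$$

**Definition 2.** Problem (2) is in *general position* if, for all $\mathcal A\subseteq\mathcal B\subseteq\mathcal Q$, the matrix $\Psi=[S^{\mathcal B}\ \ M^{\mathcal B,\mathcal A}]$ satisfies

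$$
W^{\mathcal B}\in\operatorname{range}\Psi\quad\Longrightarrow\quad\Psi\text{ has full row rank}. \tag{4}
$$

Here $M^{\mathcal B,\mathcal A}$ has rows $\mathcal B$ and columns $\mathcal A$.

This algebraic condition implies the general position assumption of [8]. Its consequences are essentially known [2], [8], and a proof is included for completeness.

**Theorem 1 (Adjacent regions in general position).** *Let (2) be in general position.*

*a) For every optimal set $\mathcal A$, basis or not, there is an $x$ for which (3) has a solution with $\lambda^i>0$ on $\mathcal A$ and $s^i>0$ outside $\mathcal A$.*

*b) At each point of a critical region, the functions $\varphi^{\mathcal A}_i$ which vanish have independent gradients. The regions are full-dimensional, have disjoint interiors and cover the feasible states. LICQ and SCS hold in their interiors.*

*c) If $CR_{\mathcal A}\cap CR_{\mathcal A'}$ has dimension $n-1$, then $\mathcal A'$ is obtained from $\mathcal A$ by adding, dropping or exchanging one constraint. For an exchange, $\mathcal A\cup\mathcal A'$ is optimal and its rows in $G$ are dependent.*

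*Proof:* Take a solution of (3) associated with $\mathcal A$, and let $\mathcal D=\{i:\lambda^i=s^i=0\}$. The premise of (4) holds for the pair $\mathcal A\setminus\mathcal D\subseteq\mathcal A\cup\mathcal D$. By changing $x$ and $\lambda^{\mathcal A\setminus\mathcal D}$, we can therefore give $\lambda^{\mathcal A\cap\mathcal D}$ and $s^{\mathcal D\setminus\mathcal A}$ arbitrary increments while keeping $s^{\mathcal A}=0$. This proves a) and the independence in b).

It follows that the interior of $CR_{\mathcal A}$ is the nonempty set on which all $\varphi^{\mathcal A}_i$ are positive. There the active set is $\mathcal A$, and the multiplier is unique and has support $\mathcal A$. Hence no other region meets this interior. Every feasible state has a multiplier whose support is a basis, by Carathéodory's theorem. This proves b).

For c), choose a common point which lies in the relative interior of a facet of each region. Exactly one defining function of each region vanishes there. The active set $\mathcal E$ at this point thus contains $\mathcal A$ and $\mathcal A'$ and exceeds each by at most one element. If $\mathcal E$ equals one of them, they differ by one addition or removal. Otherwise they differ by an exchange, $\mathcal E=\mathcal A\cup\mathcal A'$, and both vanishing functions are slacks. The two multipliers then have different supports, and their difference is a dependence among the rows of $G^{\mathcal E}$. ■

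**Remark 1.** By a), the optimality test in [6, Eq. (6)] never reports an SCS violation, so Phase III of that algorithm has nothing to process. The feasible states form a convex set, so any two regions are joined by a chain of adjacent ones. By c), all regions can be found from one of them as follows. For each optimal basis, test the single additions and removals. For each addition which is optimal but dependent, also test its single removals. This takes at most $q(Nm+1)$ linear programs per region and no facet computations.

## III. GENERAL POSITION IN TIME-INVARIANT MPC

**Theorem 2 (Generic MPC problems).** *Fix $n,m,E$ and a rule in Assumption 1. For all $(\theta,w)\in\Theta\times\mathbb R^p$ outside a set of Lebesgue measure zero, problem (2) is in general position for every $N$ and every $\mathcal Q$. For a fixed $N$, the exceptions lie in the zero set of a nonzero real analytic function.*

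Four lemmas are needed. In them, $N$, $\mathcal Q$ and $\mathcal A\subseteq\mathcal B\subseteq\mathcal Q$ are fixed.

Write $v_k=(x_k,u_k)$, $\pi v_k=x_k$ and $F=[A\ \ B]$. Let $\mathcal T(F)$ be the space of trajectories $v=(v_0,\dots,v_{N-1})$ with $\pi v_{k+1}=Fv_k$, and put $x_N=Fv_{N-1}$. The initial state is free. The map $E^{\mathcal B}:\mathcal T(F)\to\mathbb R^{\mathcal B}$ lists the left-hand sides of the constraints in $\mathcal B$. Let $L_{\mathcal B}$ be its kernel, and let $L^0_{\mathcal B}$ be the subspace of $L_{\mathcal B}$ where $x_0=0$. The same notation is used for $\mathcal A$. Define

$$
\langle v,\tilde v\rangle=\sum_{k=0}^{N-1}u_k^TR\tilde u_k+\sum_{k=1}^{N-1}x_k^TQ\tilde x_k+x_N^TP\tilde x_N,
$$

$$
J(\theta)=\{\delta\in L^0_{\mathcal A}:\langle\delta,v\rangle=0\text{ for all }v\in L_{\mathcal B}\}.
$$

**Lemma 1.** *The range of $\Psi$ is contained in that of $E^{\mathcal B}$, with equality if $J(\theta)=0$. If $E^{\mathcal B}\bar v\in\operatorname{range}\Psi$, then $\langle\delta,\bar v\rangle=0$ for every $\delta\in J(\theta)$.*

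*Proof:* Let $\mathcal O$ consist of the trajectories orthogonal to $L^0_{\mathcal A}$. In the coordinates $(x,z)$ we have $E^{\mathcal B}v=G^{\mathcal B}z-S^{\mathcal B}x$ and $\langle(0,\zeta),(x,z)\rangle=\zeta^THz$. Hence $\mathcal O$ is given by $Hz\in\operatorname{range}(G^{\mathcal A})^T$, and

$$
\operatorname{range}\Psi=E^{\mathcal B}\mathcal O .
$$

If $J(\theta)=0$, every linear functional on $L^0_{\mathcal A}$ has the form $\langle\cdot,v\rangle$ with $v\in L_{\mathcal B}$. Then $\mathcal T(F)=\mathcal O+L_{\mathcal B}$, which gives equality of the ranges. Finally, $E^{\mathcal B}\bar v\in\operatorname{range}\Psi$ means that $\bar v\in\mathcal O+L_{\mathcal B}$, and $J(\theta)$ is orthogonal to both summands. ■

For $t>0$, the map

$$
(v_k)_k\longmapsto(t^kv_k)_k \tag{5}
$$

is a bijection from $\mathcal T(F)$ to $\mathcal T(tF)$. It multiplies the constraint values at stage $k$ by $t^k$, so it identifies the spaces $L_{\mathcal A}$, $L^0_{\mathcal A}$, $L_{\mathcal B}$ and $L^0_{\mathcal B}$ of the two plants.

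**Lemma 2.** *Let $\mathcal W\subseteq\mathbb R^p$ be a subspace on which $w\mapsto(w^i)_{i:(k,i)\in\mathcal B}$ is onto for each $k$. Suppose that, for infinitely many $t>0$, we have $W^{\mathcal B}(w)\in E^{\mathcal B}\mathcal T(tF)$ for all $w\in\mathcal W$. Then $E^{\mathcal B}$ maps $\mathcal T(tF)$ onto $\mathbb R^{\mathcal B}$ for every $t>0$. The same holds if all trajectories are restricted to $x_0=0$.*

*Proof:* Let $y$ annihilate $E^{\mathcal B}\mathcal T(F)$. By (5),

$$
\sum_kt^{-k}\sum_{i:(k,i)\in\mathcal B}y^{(k,i)}w^i=0
$$

for infinitely many $t$ and all $w\in\mathcal W$. Every inner sum therefore vanishes on $\mathcal W$, so $y=0$. The map (5) transfers surjectivity to every $t>0$. It also preserves the condition $x_0=0$. ■

The next step describes $J(\theta)$ stage by stage. For $k<N$, let $K_k\subseteq\mathbb R^{n+m}$ be the common kernel of the rows $E^i$ with $(k,i)\in\mathcal A$. Let $Z_N\subseteq\mathbb R^n$ be the common kernel of the rows $C^i$ with $(N,i)\in\mathcal A$. Define backwards

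$$
Y_k=K_k\cap F^{-1}(Z_{k+1}),\qquad U_k=Y_k\cap\ker\pi,\qquad Z_k=\pi Y_k. \tag{6}
$$

Thus $Z_k$ consists of the states from which the remaining homogeneous equalities of $\mathcal A$ can be met. Every $v\in L_{\mathcal A}$ has $v_k\in Y_k$. The space $U_k$ is exactly the set of values $\delta_k$ of those $\delta\in L^0_{\mathcal A}$ which vanish before stage $k$. Primes denote the same spaces for $\mathcal B$. Each primed space is contained in its unprimed counterpart.

For a symmetric matrix $\Sigma$ and stage vectors $v=(x,u)$, $\tilde v=(\tilde x,\tilde u)$, put

$$
h_\Sigma(v,\tilde v)=u^TR\tilde u+(Fv)^T\Sigma F\tilde v .
$$

**Definition 3.** A *relation of order $k$* for symmetric weights $\Sigma_0,\dots,\Sigma_k$ is a nonzero tuple $(\eta_0,\dots,\eta_k)\in U_0\times\dots\times U_k$ such that

$$
\sum_{j=0}^kh_{\Sigma_j}(\eta_j,v_j)=0\qquad\text{for all }v\in L_{\mathcal B}.
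$$

The following lemma is the central step. It says that, for generic data, repeating the same weight at every stage creates no dependence which time-varying weights could avoid.

**Lemma 3.** *There is a set $\mathcal G$ of triples $(F,Q,R)$, the complement of the zero set of a nonzero polynomial, with the following property. If $(F,Q,R)\in\mathcal G$ and the constant weights $\Sigma_j=Q$ have a relation of order $k<N$, then every choice of symmetric weights $\Sigma_0,\dots,\Sigma_k$ has a relation of order $k$.*

*Proof:* See the Appendix. ■

For $0<t\le1$, let

$$
\theta_t=(tA,\ tB,\ t^{-2}Q,\ R),
$$

with terminal weight $P_t=P+(t^{-2}-1)Q$ under (T2). This is an analytic curve in $\Theta$ with $\theta_1=\theta$. Under each rule, the terminal weight satisfies

$$
t^2P_t\to Q\qquad\text{as }t\to0. \tag{7}
$$

For (T3), comparison with the zero input gives $Q\preceq t^2P_t\preceq\sum_{j\ge0}t^{2j}(A^T)^jQA^j$ for small $t$, which proves (7).

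**Lemma 4.** *Let $(F,Q,R)\in\mathcal G$, and suppose that $J(\theta_t)\ne0$ along a sequence $t\to0$. Then there are a stage $k$, a vector $\bar u\in\mathbb R^m$, a subsequence and elements $\delta(t)\in J(\theta_t)$ with the following property. If $\bar v(t)\in\mathcal T(tF)$ is bounded and $\bar v_k(t)\to(0,\bar u)$, then $\langle\delta(t),\bar v(t)\rangle\ne0$ for all small $t$ in the subsequence. The bilinear form is that of $\theta_t$.*

*Proof:* Identify $\mathcal T(tF)$ with $\mathcal T(F)$ by (5). The bilinear form of $\theta_t$ becomes

$$
\langle v,\tilde v\rangle_t=\sum_{i=0}^{N-1}t^{2i}h_i(v_i,\tilde v_i),
$$

where $h_i=h_Q$ for $i<N-1$ and $h_{N-1}=h_{t^2P_t}$. These stage forms are positive semidefinite and converge to $h_Q$.

For $j<N-1$ and $x\in Z_{j+1}$, minimize

$$
\sum_{i>j}t^{2(i-j)}h_i(v_i,v_i) \tag{8}
$$

over the continuations from $x_{j+1}=x$ with $v_i\in Y_i$. Since $R\succ0$, the minimizer is unique and linear in $x$. Write the minimum as $x^T\Pi_j(t)x$, with $\Pi_j(t)$ symmetric and zero on $Z_{j+1}^\perp$. Comparison with a fixed linear continuation gives $\Pi_j(t)=O(t^2)$. Put $\Sigma_j(t)=Q+\Pi_j(t)$ and $\Sigma_{N-1}(t)=t^2P_t$. All these weights converge to $Q$.

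For $\eta\in U_j$, let $\delta[j,\eta]\in L^0_{\mathcal A}$ vanish before stage $j$, equal $\eta$ at stage $j$, and follow the minimizer of (8) afterwards. A minimizer is orthogonal to every admissible continuation from zero. Therefore

$$
\langle\delta[j,\eta],v\rangle_t=t^{2j}h_{\Sigma_j(t)}(\eta,v_j)\qquad\text{for all }v\in L_{\mathcal A}. \tag{9}
$$

The map

$$
(\eta_j)_j\longmapsto\sum_jt^{-2j}\delta[j,\eta_j] \tag{10}
$$

is a bijection from $U_0\times\dots\times U_{N-1}$ to $L^0_{\mathcal A}$, as is seen by removing the first nonzero stage of a trajectory repeatedly. Since $L_{\mathcal B}\subseteq L_{\mathcal A}$, equation (9) shows that the nonzero elements of $J(\theta_t)$ correspond to the relations of order $N-1$ for the weights $\Sigma_j(t)$.

Normalizing these relations and taking a limit gives a relation for the constant weights $Q$. Let $k$ be the smallest order for which the constant weights have a relation. By Lemma 3, the weights $\Sigma_j(t)$ have a relation $(\eta_0(t),\dots,\eta_k(t))$ of this same order. Give it norm one and pass to a convergent subsequence. The limit is a relation for the constant weights. By minimality of $k$, its last component is $(0,\bar u)$ with $\bar u\ne0$.

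Define $\delta(t)\in J(\theta_t)$ by (10), using this relation and $\eta_j=0$ for $j>k$. Under (5), the trajectory $\bar v(t)$ corresponds to $(t^{-i}\bar v_i(t))_i$. Its pairing with $\delta(t)$ is therefore

$$
\sum_{j\le k}t^{-j}\Big[h_j\big(\eta_j(t),\bar v_j(t)\big)+\sum_{i>j}h_i\big(t^{i-j}\delta[j,\eta_j(t)]_i,\ \bar v_i(t)\big)\Big].
$$

The minimum of (8) is $O(t^2)$, so each inner sum is $O(t)$ by the Cauchy–Schwarz inequality. After multiplication by $t^k$, the pairing converges to $\bar u^T(R+B^TQB)\bar u>0$. ■

*Proof (Theorem 2):* The zero set of a nonzero real analytic function on a connected open set has measure zero. There are finitely many choices of $\mathcal Q,\mathcal A,\mathcal B$ for each $N$. It thus suffices to prove (4), for one such choice, outside one such zero set.

Let $r$ be the largest rank of $\Psi$ on $\Theta$. If $r=|\mathcal B|$, a maximal minor of $\Psi$ provides the required function. If some minor of order $r+1$ of $[\Psi\ \ W^{\mathcal B}]$ is not identically zero, that minor provides it, since the premise of (4) fails wherever the minor is nonzero. It remains to exclude

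$$
\operatorname{rank}[\Psi(\theta)\ \ W^{\mathcal B}(w)]\le r<|\mathcal B|\qquad\text{for all }\theta,w. \tag{11}
$$

Suppose (11) holds. Choose $\theta$ with $\operatorname{rank}\Psi(\theta)=r$ and $(F,Q,R)\in\mathcal G$. By analyticity in $t$, the rank of $\Psi(\theta_t)$ is $r$ along a sequence $t\to0$. Along this sequence, (11) gives

$$
W^{\mathcal B}(w)\in\operatorname{range}\Psi(\theta_t)\qquad\text{for all }w. \tag{12}
$$

Lemmas 1 and 2, with $\mathcal W=\mathbb R^p$, show that $E^{\mathcal B}$ is onto. As $r<|\mathcal B|$, Lemma 1 gives $J(\theta_t)\ne0$.

Take $k$, $\bar u$ and $\delta(t)$ from Lemma 4. For small $t$, let $\bar v(t)$ be the constant trajectory with value

$$
\big((I-tA)^{-1}tB\bar u,\ \bar u\big). \tag{13}
$$

This value converges to $(0,\bar u)$, so $\langle\delta(t),\bar v(t)\rangle\ne0$ for small $t$ in the subsequence. On the other hand, $E^{\mathcal B}\bar v(t)=W^{\mathcal B}(w)$ for $w=E\bar v_0(t)$. By (12) and Lemma 1, the same pairing is zero. This is a contradiction. ■

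**Remark 2.** Theorem 2 also reaches the infinite-horizon constrained regulator with $w>0$. Near any state with finite optimal cost, that regulator agrees with (1) for a sufficiently large $N$, under (T3) and without terminal constraints (cf. [16]). Indeed, the optimal trajectory enters an open invariant ellipsoid on which the unconstrained regulator is strictly feasible. By continuity of the finite-horizon optimizer, $x_N$ stays in this ellipsoid for nearby feasible states. Hence Theorem 1 b) and c) describe the infinite-horizon solution locally for almost all data.

Bounds are often fixed physical limits. For boxes, which may be symmetric, they need not be perturbed.

**Theorem 3 (Fixed boxes).** *Fix a rule in Assumption 1 and bounds $-a^i\le v^i\le b^i$, with $a^i,b^i>0$, on some coordinates of $v=(x,u)$.*

*a) If only inputs are bounded, then for almost every $\theta$ the problem is in general position at every horizon.*

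*b) Let states and inputs be bounded, and let the cost penalize the deviation from the steady state $v_s=((I-A)^{-1}Bu_s,u_s)$. Then for almost every $(\theta,u_s)$ the problem is in general position at every horizon.*

*Proof:* First multiply both bounds on coordinate $i$ by a parameter $\omega^i$. This gives a vector $w(\omega)$ which is linear in $\omega$. If $\mathcal B$ contains both bounds on one coordinate at one stage, the premise of (4) is false for all $\omega>0$. For every other $\mathcal B$, the subspace $\mathcal W=\{w(\omega)\}$ meets the surjectivity hypothesis of Lemma 2. We repeat the proof of Theorem 2 for these sets $\mathcal B$.

In a), replace the parameter $w$ by $\omega$. Only the trajectory (13) has to change. Choose a real vector $\omega$ such that $\bar u$ satisfies with equality the constraints of $\mathcal B$ at stage $k$. Choose inputs, independent of $t$, which satisfy all constraints of $\mathcal B$ with equality and have $u_k=\bar u$. Let $\bar v(t)$ be their trajectory from $x_0=0$. Its states are $O(t)$ and $E^{\mathcal B}\bar v(t)=W^{\mathcal B}(w(\omega))$, so the same contradiction follows.

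In b), passing to deviations from $v_s$ gives (1) with bounds $w(\omega)-Ev_s$. Write $u_s=\det(I-A)\,\nu$. The bounds are then analytic in $\theta$ and linear in $(\omega,\nu)$, which replaces $w$ as the parameter. Lemma 2 applies by taking $\nu=0$. The bounds belonging to (13) are obtained by taking $\omega=0$ and $u_s=-\bar u$. The contradiction again follows.

By Fubini's theorem, there is in both cases an $\omega>0$ for which almost all remaining data give general position at every horizon. Rescale each bounded coordinate by $1/\omega^i$. This restores the prescribed box and acts on the remaining data by an invertible linear map. It preserves the terminal rule and condition (4). ■

Theorems 2 and 3 perturb all entries of the plant. If LICQ and SCS are wanted only at almost every state, one scalar perturbation suffices, and it preserves the zero pattern of the model.

**Theorem 4 (Scaling an arbitrary plant).** *Fix any $A,B,E$, any $Q,P\succeq0$ and any $R\succ0$, and consider (1) with the plant $(tA,tB)$. For every $t>0$ outside a countable set, almost every $w$ has the following property. At every horizon, the feasible states at which LICQ or SCS fails lie in finitely many hyperplanes.*

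*Proof:* At such a state, choose a multiplier whose support $\mathcal A$ is a basis. Some constraint $i\notin\mathcal A$ must be active, so $\varphi_i^{\mathcal A}(x)=0$. By (5), being a basis does not depend on $t>0$. The function $\varphi^{\mathcal A}_i$ is linear in $(x,w)$, with coefficients rational in $t$. It therefore suffices to show that it cannot vanish for all $(x,w,t)$.

Suppose that it does, and put $\mathcal B=\mathcal A\cup\{i\}$. Taking $x=0$ and applying Lemma 2 shows that $G^{\mathcal B}$ has full row rank. Thus $L^0_{\mathcal B}\ne L^0_{\mathcal A}$, and $U'_k\ne U_k$ for some $k$. Choose a nonzero $(0,\bar u)\in U_k$ with $\bar u^TRu=0$ for all $(0,u)\in U'_k$.

Let $\bar v(t)$ be given by (13), and let $e(t)$ minimize the cost of $\bar v(t)+e$ over the space $L^0_{\mathcal A}$ of the plant $tF$. Comparison with $e=0$ shows that $e(t)$ is bounded as $t\to0$. The identity $\varphi_i^{\mathcal A}=0$, at $x=\pi\bar v_0(t)$ and $w=E\bar v_0(t)$, gives $e(t)\in L^0_{\mathcal B}$.

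For the plant $F$, take a basis of $L^0_{\mathcal B}$ whose first nonzero stages form bases of the spaces $U'_j$. After (5) and normalization, each basis vector converges to its first nonzero stage. Hence a subsequence of $e(t)$ converges to an element of $U'_0\times\dots\times U'_{N-1}$. Write its component at stage $k$ as $(0,u)$.

Finally, take $\delta\in L^0_{\mathcal A}$ for the plant $F$, starting at stage $k$ with value $(0,\bar u)$. By optimality, $\bar v(t)+e(t)$ is orthogonal to $(t^{j-k}\delta_j)_j$. In the limit,

$$
0=\bar u^TR(\bar u+u)=\bar u^TR\bar u,
$$

which is impossible. ■

## IV. EXAMPLES

The first example shows that the exchange in Theorem 1 c) cannot be removed by perturbation, and neither can the failure of the facet-to-facet property. The geometry is that of an exchange pivot in [8]. Here it is realized by an open set of MPC problems, at all horizons.

**Example 1 (Persistent failure of the facet-to-facet property).** Let $n=3$ and $m=2$. Let $B$ consist of the first two columns of $I_3$, let $Q=I$ and $R=I$, and use (T3). Impose

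$$
u_k^1\le1,\qquad u_k^2\le1,\qquad x_{k+1}^1+x_{k+1}^2+x_{k+1}^3\le1,\qquad 0\le k<N .
$$

Number the constraints for $k=0$ by $1,2,3$. Let $A$ be invertible and small, and use $y=Ax_0$ as the parameter, with $\|y\|\le10$.

Continue the solution for $N=1$ by the unconstrained regulator. The inputs from $u_1$ on and the states from $x_2$ on are $O(\|A\|)$, uniformly in time. The continuation is therefore strictly feasible and optimal for every $N$, so it is enough to consider $N=1$.

As $A\to0$ we have $P\to I$. In this limit, the region of $\{1,2\}$ is given by

$$
\lambda^1=-2-y^1\ge0,\qquad\lambda^2=-2-y^2\ge0,\qquad s^3=-1-y^1-y^2-y^3\ge0 .
$$

Write $G^3=\gamma_1G^1+\gamma_2G^2$, where $\gamma_1=\gamma_2=1$. On the facet $s^3=0$, the multipliers are the nonnegative vectors of the form

$$
(\lambda^1-\gamma_1\mu,\ \lambda^2-\gamma_2\mu,\ \mu).
$$

Thus $CR_{\{2,3\}}$ meets this facet exactly where $\lambda^1/\gamma_1\le\lambda^2/\gamma_2$, and $CR_{\{1,3\}}$ meets it where the reverse inequality holds. The points $y=(-3,-4,6)$ and $y=(-4,-3,6)$ lie in the relative interiors of these two parts. At either point, the corresponding new basis has positive multipliers and a nonconstant remaining slack, so its region is full-dimensional.

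One facet therefore has two neighbours. The strict inequalities used above persist for all sufficiently small invertible $A$ and all $(B,Q,R,w)$ near the stated values. These data form an open set which does not depend on $N$.

The second example shows that Theorem 2 is false if only the weights and bounds are perturbed.

**Example 2 (Degeneracy that survives retuning).** Consider the controllable plant with state $x_k=(u_{k-1},u_{k-2})$ and the constraints

$$
u_k-u_{k-1}\le w^1,\qquad u_k-u_{k-2}\le w^2,\qquad 0\le k<N .
$$

Let $0<w^2<2w^1$ and $R>0$, and let $P=Q\succ0$ have positive entries. Take $x_0=(a,b)$ in the open set

$$
a<-N(w^1+w^2),\qquad b+w^2>a+w^1 .
$$

The inputs

$$
u_{2j}=a+w^1+jw^2,\qquad u_{2j+1}=a+(j+1)w^2
$$

are feasible. The first constraint is active at stage $0$, the second at every odd stage, and both at every even stage $k\ge2$. All inputs and all components of $x_1,\dots,x_N$ are negative. Hence the gradient $g$ of the cost with respect to the inputs is negative in every component.

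Form $\mathcal A$ by selecting one active constraint at each stage. The matrix $G^{\mathcal A}$ is unit lower triangular with nonpositive off-diagonal entries, so its inverse is nonnegative. It follows that $\lambda^{\mathcal A}=-(G^{\mathcal A})^{-T}g>0$, and $\mathcal A$ is optimal at $x_0$.

Consequently, $2^{\lfloor(N-1)/2\rfloor}$ different bases have critical regions which share an open set. This holds throughout an open set of weights and bounds.

## V. CONCLUSION

For fixed constraint normals and each of the three terminal weights considered, almost every plant, weights and bounds give an mpQP in general position at every horizon. The transitions between adjacent regions are then additions, removals and single exchanges. The strict complementarity failures treated in [6] are confined to a null set of data, whereas exchanges and failures of the facet-to-facet property occur on an open set.

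The theorems do not certify an individual design, and Example 2 shows that degeneracy handling remains necessary for special plants. Two common cases are not settled here: fixed state bounds with the set-point held exactly at the origin, and terminal sets computed from the other data, such as the maximal admissible set.

## APPENDIX
### PROOF OF LEMMA 3

Say that a property holds *generically* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties hold simultaneously at some point.

*Step 1: Rank conditions.* For subspaces $K\subseteq\mathbb R^{n+m}$ and $Z\subseteq\mathbb R^n$,

$$
\dim\big(K\cap F^{-1}(Z)\big)\ge(\dim K-n+\dim Z)_+ ,
$$

where $c_+=\max\{c,0\}$. Equality means that the induced map $K\to\mathbb R^n/Z$ has maximal rank. In that case, say that the intersection has *minimal dimension*.

Call $F$ *typical* if all the spaces $Y_j,U_j,Y'_j,U'_j$ have minimal dimension, where $U_j$ is viewed as $(K_j\cap\ker\pi)\cap F^{-1}(Z_{j+1})$. For typical $F$ we have $\dim Z_j=d_j$, where $d_N=\dim Z_N$ and

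$$
d_j=(\dim K_j-n+d_{j+1})_+-(\dim(K_j\cap\ker\pi)-n+d_{j+1})_+ .
$$

Define $d'_j$ in the same way. These numbers do not depend on $F$.

For $k<N$, consider the linear map

$$
\Xi:\ \bigoplus_{j=0}^kY'_j\ \to\ \bigoplus_{j=0}^kU_j^*\ \oplus\ \bigoplus_{j=1}^kZ'_j,\qquad
(v_j)\mapsto\Big(\big(h_{\Sigma_j}(\cdot,v_j)\big)_j,\ \big(\pi v_j-Fv_{j-1}\big)_j\Big),
$$

where $U_j^*$ is the dual space. The second component is onto, by forward substitution. Its kernel consists of the truncations of trajectories in $L_{\mathcal B}$. Hence $\Xi$ is onto exactly when there is no relation of order $k$.

We use the following observation repeatedly. If the maximal rank conditions above hold at one point, Cramer's rule gives bases of the corresponding subspaces which are rational in the data. For (6), apply this backwards in $j$. Those conditions then hold generically, as does any further maximal rank condition which holds at the same point.

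It is therefore enough to prove two statements:

1. A typical $F$ exists.
2. If $\Xi$ is onto for some typical $F^\circ$ and some symmetric $R^\circ,\Sigma_0^\circ,\dots,\Sigma_k^\circ$, then it is onto for some typical $F$, some symmetric $R$ and some constant symmetric weights $Q$.

Indeed, for each $k$ there are then two possibilities. Either all typical data have a relation of order $k$ for all weights, or generic data have none for constant weights. In both cases the implication in Lemma 3 holds generically. No definiteness is required in this Appendix.

*Step 2: A family of plants which separates the stages.* Take $\Phi\in\mathbb R^{n\times(n+m)}$, invertible $n\times n$ matrices $\alpha,\beta$, and symmetric matrices $\hat Q,\hat R$. Denote the rows of $\alpha,\beta$ by $\alpha^i,\beta^i$, and put

$$
V_d=\{y:\beta^iy=0\text{ for }i>d\}.
$$

Define $\hat Z_N=Z_N$ and

$$
\hat Y_j=K_j\cap\Phi^{-1}(V_{d_{j+1}}),\qquad\hat U_j=\hat Y_j\cap\ker\pi,\qquad\hat Z_j=\pi\hat Y_j .
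$$

Define the primed spaces using $K'_j$, $d'_{j+1}$ and $Z'_N$. The following conditions hold generically, as is seen by choosing $\beta$, then $\Phi$, then $\alpha$:

- (G1) All $\hat Y_j,\hat U_j,\hat Y'_j,\hat U'_j$ have minimal dimension.
- (G2) The functionals $\alpha^1,\dots,\alpha^{d_j}$ are coordinates on $\hat Z_j$, and $\alpha^1,\dots,\alpha^{d'_j}$ are coordinates on $\hat Z'_j$.

For $\varepsilon>0$, set

$$
\tau_\varepsilon=\beta^{-1}\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)\,\alpha,\qquad
F_\varepsilon=\tau_\varepsilon^{-1}\Phi,\qquad Q_\varepsilon=\tau_\varepsilon^T\hat Q\tau_\varepsilon .
$$

The stage form of $(F_\varepsilon,Q_\varepsilon,\hat R)$ is independent of $\varepsilon$. It equals

$$
\hat h(v,\tilde v)=u^T\hat R\tilde u+(\Phi v)^T\hat Q\Phi\tilde v .
$$

We claim that the spaces (6) for $F_\varepsilon$ converge to the hatted spaces as $\varepsilon\to0$. Suppose that $Z_j(\varepsilon)\to\hat Z_j$, which is true for $j=N$. By (G2), for small $\varepsilon$ this space is given by equations

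$$
\alpha^ix=\sum_{l\le d_j}c_{il}(\varepsilon)\,\alpha^lx,\qquad i>d_j,
$$

with bounded coefficients. Its image under $\tau_\varepsilon$ is given by

$$
\beta^iy=\sum_{l\le d_j}\varepsilon^{i-l}c_{il}(\varepsilon)\,\beta^ly,\qquad i>d_j,
$$

and therefore converges to $V_{d_j}$. Now

$$
Y_{j-1}(\varepsilon)=K_{j-1}\cap\Phi^{-1}\big(\tau_\varepsilon Z_j(\varepsilon)\big).
$$

Kernels vary continuously at maps of maximal rank. By (G1), $Y_{j-1}(\varepsilon)$ and $U_{j-1}(\varepsilon)$ have minimal dimension for small $\varepsilon$ and converge to $\hat Y_{j-1}$ and $\hat U_{j-1}$. The rank of $\pi$ on $Y_{j-1}(\varepsilon)$ then equals its rank on $\hat Y_{j-1}$, so $Z_{j-1}(\varepsilon)\to\hat Z_{j-1}$.

This proves the claim by induction, and the primed spaces are treated identically. In particular, $F_\varepsilon$ is typical for small $\varepsilon$, which proves the first statement.

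*Step 3: Splitting a nonzero minor among the stages.* Assume the hypothesis of the second statement, and choose bases for the spaces of $F^\circ$. In the matrix of $\Xi$, the rows belonging to $U_j^*$ involve only the column block $v_j$. The $d'_j$ rows belonging to $Z'_j$ involve only $v_{j-1}$ and $v_j$.

Expand a nonzero maximal minor by Laplace's rule along the column blocks. A nonzero term assigns each row to one block, in such a way that the rows assigned to a block are independent on that block. For $1\le j\le k$, let $e_j$ be the number of rows of $Z'_j$ assigned to $v_j$. The other $d'_j-e_j$ are assigned to $v_{j-1}$. Put $e_0=0$ and $e_{k+1}=d'_{k+1}$.

For each $j\le k$, the following functionals are thus jointly independent on $Y'_j$:

- the functionals $h_{\Sigma_j^\circ}(\eta,\cdot)$, with $\eta$ in a basis of $U_j$;
- $e_j$ functionals $a\circ\pi$, where each $a$ is a functional on $Z'_j$;
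- $d'_{j+1}-e_{j+1}$ functionals $b\circ F^\circ$, where each $b$ is a functional on $Z'_{j+1}$.

We deduce that the following condition on $(\Phi,\alpha,\beta,\hat Q,\hat R)$ holds generically:

- (G3) For each $j\le k$, the functionals $\hat h(\eta,\cdot)$ with $\eta$ in a basis of $\hat U_j$, the functionals $\alpha^i\pi$ with $i\le e_j$, and the functionals $\beta^i\Phi$ with $e_{j+1}<i\le d'_{j+1}$ are jointly independent on $\hat Y'_j$.

It suffices to give, for each $j$ separately, one point where this condition holds and $\hat U_j,\hat Y'_j$ have minimal dimension. Take $\Phi=F^\circ$, $\hat R=R^\circ$ and $\hat Q=\Sigma_j^\circ$. Let the first $e_j$ rows of $\alpha$ extend the functionals $a$. Since $Z'_{j+1}\subseteq Z_{j+1}$ and the functionals $b$ are independent, we can choose $\beta$ such that

$$
V_{d'_{j+1}}=Z'_{j+1},\qquad V_{d_{j+1}}=Z_{j+1},
$$

and such that its rows $e_{j+1}+1,\dots,d'_{j+1}$ extend the functionals $b$. Then $\hat U_j=U_j$ and $\hat Y'_j=Y'_j$, so this is the required point.

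*Step 4: Passing to the limit.* Choose one point satisfying (G1)–(G3), and consider $\Xi$ for $F_\varepsilon$, $\hat R$ and the constant weights $Q_\varepsilon$. For small $\varepsilon$, use $\alpha^1,\dots,\alpha^{d'_j}$ as coordinates on $Z'_j(\varepsilon)$. The rows belonging to this space are

$$
\alpha^i\pi v_j-\varepsilon^{-i}\beta^i\Phi v_{j-1},\qquad i\le d'_j .
$$

Substitute $v_j=\rho_j\tilde v_j$, where $\rho_0=1$ and $\rho_j=\rho_{j-1}\varepsilon^{-e_j-1/2}$. After division by $\rho_j$, these rows become

$$
\alpha^i\pi\tilde v_j-\varepsilon^{\,e_j+1/2-i}\,\beta^i\Phi\tilde v_{j-1}.
$$

For $i\le e_j$, the row converges to $\alpha^i\pi\tilde v_j$. For $i>e_j$, it converges after rescaling to $\beta^i\Phi\tilde v_{j-1}$. The rows belonging to $U_j(\varepsilon)^*$, divided by $\rho_j$, are $\hat h(\eta,\tilde v_j)$.

By Step 2, we can choose convergent bases of $Y'_j(\varepsilon)$ and $U_j(\varepsilon)$. The rescaled matrix of $\Xi$ then converges to a block diagonal matrix whose blocks are those in (G3). This limit has full row rank. Hence $\Xi$ is onto for small $\varepsilon$, which proves the second statement and the lemma. ■
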